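# A SHORT PROOF OF THE GRADIENT BASED CROSS-VALIDATION THEOREM, IN CORRECTED FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henderson, Li, Parmeter and Yao proposed a cross-validation criterion for the gradient of a regression function. They stated a uniform expansion of the criterion and a limit for the bandwidths it selects. We give one short proof for any number of regressors, without U-statistics. The printed statement needs repair. We correct a bias constant and the multivariate remainder. We also add Hölder continuity of the kernel's derivative, a tail condition that is automatic for compactly supported kernels, and, for the bandwidth limit, nondegeneracy. Examples show that none of these repairs can be omitted.

## 1. Overview

Marginal effects are derivatives, and a bandwidth that suits a regression function is usually too small for its derivatives. Older remedies rescale a bandwidth chosen for the function (Müller, Stadtmüller & Schmitt 1987), validate against difference quotients (Rice 1986), or estimate the unknown terms of the asymptotic risk (Fan & Gijbels 1995). The manuscript of Henderson, Li, Parmeter & Yao, henceforth HLPY, proposes gradient based cross-validation, which needs no pilot bandwidth. Its main result is Theorem 2.1 for one regressor and Theorem 2.2 for several.

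HLPY's argument is the only one we know for that result. It splits the criterion into two squares and a cross product. These are evaluated through eleven lemmas, using Hoeffding decompositions and sums over as many as five indices. Uniformity in the bandwidth is asserted without details, and the multivariate case is only sketched. A journal article followed (Henderson, Li, Parmeter & Yao 2015), which Yao & Liu (2024) extend to single-index models. As we recall it, that article uses a different criterion, based on a local-cubic slope. We did not have its text, and all our comments concern the manuscript.

Our proof leaves the criterion unsplit. It is exactly the mean squared difference of two gradient estimators, a connection HLPY note for the leading terms in their equation (23). We linearize the difference once. Given the regressors, what remains is a quadratic form in independent errors, and a bound on the row sums of its matrix shows that it concentrates.

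The tools are classical. The linearization is the equivalent-kernel device described by Fan & Gijbels (1996). Li (1987) controls quadratic losses by combining Whittle's (1960) inequality with an operator norm. Using high moments on a fine bandwidth grid, followed by Hölder continuity, is the method of Härdle & Marron (1985) and Marron & Härdle (1986). Our bias calculation integrates by parts against the zero-bias density of Goldstein & Reinert (1997). Beyond textbook facts, the proof quotes only the moment inequalities of Rosenthal and Whittle.

Section 2 states the theorems and lists the changes to HLPY's formulation, which is false as printed. Section 3 shows why the changes are needed, and Section 4 concludes. The proof, which does not use Section 3, is in Appendices A and B.

## 2. The Cross-Validation Criterion and Its Asymptotic Behavior

### 2.1. The Cross-Validation Function

Consider
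$$y_j=g(x_j)+u_j,\qquad E(u_j\mid x_j)=0,\qquad x_j\in\mathbb R^d,\quad j=1,\dots,n.$$
For a kernel $w$ and bandwidths $h=(h_1,\dots,h_d)$, put
$$W(v)=\prod_s w(v_s),\quad D=\operatorname{diag}(h),\quad p=h_1\cdots h_d,\quad N=(n-1)p,\quad v_{ij}=D^{-1}(x_j-x_i).$$

The leave-one-out local-linear estimator $\hat\beta_i$ is the slope in the least-squares fit of $y_j$ on $(1,x_j-x_i)$, $j\ne i$, with weights $W(v_{ij})$. Let $\tilde g_i$ and $\tilde\beta_i$ be the value and the gradient at $x=x_i$ of the local-constant estimator
$$\sum_{j\ne i}W(D^{-1}(x_j-x))\,y_j\Big/\sum_{j\ne i}W(D^{-1}(x_j-x)).$$

HLPY's criterion, their equation (19), applies the local-linear fit to the residuals $y_j-\tilde g_i-(x_j-x_i)^\top\tilde\beta_i$ and averages the squared slopes. Least squares is linear and reproduces affine functions, so this slope is $\hat\beta_i-\tilde\beta_i$. Thus
$$C_\beta(h)=\frac1n\sum_{i=1}^n\|\hat\beta_i-\tilde\beta_i\|^2M(x_i).\tag{1}$$
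The trimming function $M\ge0$ is bounded and has compact support $\mathcal M$.

### 2.2. An Exact Representation

Let $\psi(v)=(W,\ vW,\ vv^\top W,\ \nabla W)$, with blocks numbered $0,1,2,3$. Set
$$S=\frac1N\sum_{j\ne i}\psi(v_{ij}),\qquad T=\frac1N\sum_{j\ne i}\psi(v_{ij})\,[y_j-g(x_i)].$$
Neither gradient estimator changes when a constant is subtracted from the responses. The least-squares formula and the quotient rule therefore give
$$D(\hat\beta_i-\tilde\beta_i)=\Gamma(S)T:=\Big(S_2-\frac{S_1S_1^\top}{S_0}\Big)^{-1}\Big(T_1-\frac{S_1T_0}{S_0}\Big)+\frac1{S_0}\Big(T_3-\frac{S_3T_0}{S_0}\Big).\tag{2}$$

This is linear in $T$. If the regressors have density $f$, the natural limit of $S$ is $S^*=f(x_i)(1,0,\mu_2I,0)$, where $\mu_m=\int v^mw$. When $f(x_i)>0$, the map $\Gamma$ is smooth near $S^*$, and
$$\Gamma(S^*)\psi(v)=\frac{L(v)}{f(x_i)},\qquad L(v):=\frac{vW(v)}{\mu_2}+\nabla W(v).\tag{3}$$

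Put $\nu_m=\int v^mw^2$ and $\kappa_0=\int(w')^2$. Each coordinate of $L$ satisfies $\int L_s^2=\nu_0^{d-1}\zeta_0$, where
$$\zeta_0=\int\Big(\frac{vw}{\mu_2}+w'\Big)^2=\frac{\nu_2}{\mu_2^2}+\kappa_0-\frac{\nu_0}{\mu_2}.\tag{4}$$
This one integral replaces HLPY's separate calculations of two variances and a covariance.

### 2.3. Theoretical Properties

Let $\mathcal U$ be an open set containing $\mathcal M$.

**Assumption 2.1.** The pairs $(x_i,y_i)$ are i.i.d. with $E|y_i|<\infty$. The density $f$ of $x_i$ is positive on $\mathcal M$. Also $f\in C^2(\mathcal U)$ and $g\in C^3(\mathcal U)$.

**Assumption 2.2.** On $\mathcal U$, the variance $\sigma^2(x)=E(u_i^2\mid x_i=x)$ is continuous, and $E(|u_i|^m\mid x_i=x)$ is bounded for each $m\ge1$.

**Assumption 2.3.** The kernel $w$ is an even, bounded probability density with a bounded continuous derivative, and $\int v^6w+\int|v|^5|w'|<\infty$.

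**Assumption 2.4.** The bandwidths range over
$$H_n=\{h:\ c_1n^{-1/(d+\delta_1)}\le h_s\le c_2n^{-1/(d+6+\delta_2)}\text{ for all }s\},$$
where $c_1,c_2,\delta_2>0$ and $0<\delta_1<6$.

These are HLPY's assumptions, with three derivatives of $g$ in place of four. We have made explicit that $f>0$ on $\mathcal M$ and that the conditions hold on a neighborhood of $\mathcal M$, as their formulas and Taylor expansions require. The next assumption is an addition.

**Assumption 2.5.** (i) The derivative $w'$ is Hölder continuous with some exponent $\alpha\in(0,1]$. (ii) At least one of the following holds.

- (a) $w'(v)=O(|v|^{-m})$ as $|v|\to\infty$, for every $m$. This includes all compactly supported kernels.
- (b) $\sup_x f(x)E(1+|y_i|^m\mid x_i=x)<\infty$ for every $m\ge1$. If $d\ge2$, the set $H_n$ is also restricted to those $h$ with $\min_sh_s\ge\|h\|^2$.
- (c) $\mathcal U=\mathbb R^d$, and $f$, $g$ and their derivatives in Assumption 2.1 are bounded.

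Part (ii) controls observations far from $\mathcal M$. Moment bounds like the one in (b) are standard for this purpose (Hansen 2008).

Let $\hat h$ minimize $C_\beta$ over $H_n$, and write $\ell=\log f$.

**Theorem 2.1.** *Let $d=1$ and let Assumptions 2.1 to 2.5 hold. Put $B=(B_1-B_2)^2$, where*
$$B_1=\frac{\mu_4-\mu_2^2}{2\mu_2}g''\ell'+\frac{\mu_4}{6\mu_2}g''',\qquad B_2=\mu_2\Big(\frac{g'''}2+g''\ell'+g'\ell''\Big).$$

*(i) Uniformly in $h\in H_n$,*
$$C_\beta(h)=h^4\int BMf+\frac{\zeta_0}{nh^3}\int\sigma^2M+o_p\big(h^4+(nh^3)^{-1}\big).$$

*(ii) If $\int BMf>0$, then*
$$\hat h=c_0n^{-1/7}+o_p(n^{-1/7}),\qquad c_0=\Big[\frac{3\zeta_0\int\sigma^2M}{4\int BMf}\Big]^{1/7}.$$

For general $d$, let subscripts $s,t$ on $f$, $g$ and $\ell$ denote partial derivatives. Let $b_h$ be the vector with coordinates
$$b_{s,h}=\gamma h_s^2(g_{sss}+3\ell_sg_{ss})-\mu_2\sum_th_t^2\ell_{st}g_t,\qquad \gamma=\frac{\mu_4-3\mu_2^2}{6\mu_2}.\tag{5}$$
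Define
$$\mathcal B(h)=\int\|b_h\|^2Mf,\qquad V=\nu_0^{d-1}\zeta_0\int\sigma^2M,\qquad \eta=\|h\|^4+\frac1{np}\sum_sh_s^{-2}.$$

**Theorem 2.2.** *Let $d\ge1$ and let Assumptions 2.1 to 2.5 hold.*

*(i) Uniformly in $h\in H_n$,*
$$C_\beta(h)=\mathcal B(h)+\frac V{nh_1\cdots h_d}\sum_sh_s^{-2}+o_p(\eta).$$
*Without Assumption 2.5(i), this still holds uniformly on any nonrandom subset of $H_n$ whose size is polynomial in $n$.*

*(ii) Suppose that $V>0$ and that $\mathcal B(\theta)>0$ for every nonzero $\theta\in[0,\infty)^d$. Then*
$$Q(\theta)=\mathcal B(\theta)+\frac V{\theta_1\cdots\theta_d}\sum_s\theta_s^{-2}$$
*has a unique minimizer $c_0$ on $(0,\infty)^d$, and $\hat h_s=c_{0,s}n^{-1/(d+6)}+o_p(n^{-1/(d+6)})$ for each $s$.*

Apart from Assumption 2.5, the statements differ from HLPY's in three ways.

1. **Constants.** In HLPY's $B_2$ the term $\mu_2g'f''/f$ has coefficient 2. The correct coefficient is 1: their Lemma B.2 drops the bias of the squared density estimate in the denominator. Formula (5) is the corrected value of their $B_{1s,h}-B_{2s,h}$. The kernel constant in $c_0$ must be $\zeta_0$.
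2. **Remainder.** HLPY write $\|h\|^{-2}$ where $\eta$ has $\sum_sh_s^{-2}$. These have the same order when $d=1$ or when the bandwidths are comparable. Otherwise the printed remainder can fail.
3. **Nondegeneracy.** The positivity conditions in part (ii) are left unstated by HLPY.

## 3. Examples

The examples use notation and estimates from the appendices. They show that the changes cannot be omitted. We do not claim that Assumption 2.5 is the weakest possible.

**Example 3.1 (the bias constant).** Let $d=1$, let $f$ and $w$ be standard normal, and let $y=x$. The local-linear slope is 1, and the population local-constant fit is $x/(1+h^2)$. The slopes differ by $h^2+O(h^4)$, in agreement with our $B_1-B_2=1$. HLPY's formula gives $2-x^2$.

**Example 3.2 (the remainder).** Let $d=2$, $g=0$ and $V>0$, with standard normal errors independent of the regressors. Take $h=(n^{-2/5},n^{-1/8})$ and $\delta_1<1/2$. The printed remainder would make $C_\beta(h)$ a nonrandom number times $1+o_p(n^{-1/2})$. But $C_\beta(h)$ is a quadratic form in $u=(u_j)$, so it is the product of $\|u\|^2\sim\chi_n^2$ and an independent factor. Such a product cannot be that concentrated.

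**Example 3.3 (degeneracy).** By part (i), a positive constant limit of $n^{1/(d+6)}\hat h$ must minimize $Q$. There is no minimizer if exactly one of the two conditions in Theorem 2.2(ii) fails. If $V=0$, shrinking $\theta$ lowers $Q$. If $\mathcal B(\theta^\circ)=0$ with $\theta^\circ\ne0$, adding $(\theta_s^\circ)^2$ to each $\theta_s^2$ lowers $Q$. By (4), $\zeta_0=0$ exactly when $w$ is Gaussian.

**Example 3.4 (Assumption 2.5(i)).** Let $d=1$, let $x$ be uniform on $[-2,2]$, let $M=1_{[-1,1]}$, and let $y$ be an independent random sign. Start from a smooth compactly supported kernel $w$ and put
$$w_\lambda(v)=w(v)(1-\varepsilon\lambda^{-1}\cos\lambda v).$$
Normalization does not affect $C_\beta$. We have $w_\lambda=w+O(1/\lambda)$ and $w_\lambda'=w'+\varepsilon w\sin\lambda v+O(1/\lambda)$.

The $x_j$ are almost surely rationally independent. By Kronecker's theorem, for all large $\lambda$ some $h\in I_n=[n^{-1/7},2n^{-1/7}]$ brings every $\lambda x_j/h$ as close as desired to $\pi y_j/4$ modulo $2\pi$. Then $\sin\lambda v_{ij}$ is close to $(y_j-y_i)/2$. The perturbation thus adds $\varepsilon(1-\tilde g_i^2)/2$ to (2), up to an arbitrarily small error.

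For the kernel $w$, both (2) and $\tilde g_i$ are uniformly $o_p(1)$. Taking $n$ and then $\lambda$ large therefore gives $P(\sup_{I_n}C_\beta>1)>1/2$ for $w_\lambda$. For this $n$, the inequality survives sufficiently small $C^1$ perturbations. Iterating with rapidly decreasing $\varepsilon$ produces a compactly supported $C^1$ kernel for which it holds for infinitely many $n$. Part (i) would instead give $\sup_{I_n}C_\beta=o_p(1)$.

**Example 3.5 (Assumption 2.5(ii), one regressor).** Let $f$ be a positive constant on $[-2,2]$, proportional to $(x-3)^{-23/24}$ on $(3,4)$, and zero elsewhere. Let $M=1_{[-1,1]}$ and $y=1\{x>3\}$. To a smooth kernel supported on $[-1,1]$, add the bumps
$$h^{11/2}\varphi\big((|v|-3/h)/h^5\big),\qquad h=2^{-1},2^{-2},\dots,\qquad \varphi(t)=t^2(1-t)^21_{[0,1]}(t),$$
and normalize. Assumptions 2.1 to 2.3 and 2.5(i) hold.

For these $h$, take $n=h^{-7}$ and consider the points $x_i\in[-0.7h^6,-0.6h^6]$. No term of $T_3$ is positive. A fraction of order $h^{1/4}$ of the sample lies in $[3,3+0.1h^6]$, so $|T_3|\ge ch^{-1/4}$ with probability tending to one. Meanwhile $T_0,T_1=O(h^{7/2})$ and $S_3=O(1/h)$. Distant observations contribute $O(h^{5/2})$ to $S_0,S_1,S_2$, which therefore keep their usual limits. Hence (2) gives $C_\beta(h)\ge ch^6h^{-5/2}=ch^{7/2}$, whereas part (i) would give $o_p(h^4)$.

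**Example 3.6 (the bandwidth restriction in (b)).** Let $d=2$ and $w(v)\propto(1+v^2)^{-4}$. Let $x_i$ be uniform on $[-3,3]^2$, let $M=1_{[-1,1]^2}$, and let $y_i=1\{x_{i1}>0,\ x_{i2}>2\}$. Take $h=(n^{-1/4},n^{-1/100})$, with $\delta_1<2$ and $\delta_2>92$.

Lemma B.1 gives $S-S^*=O_p(h_2^5)$ and $T=O_p(h_2^6)$, and puts $T$ within $o_p(h_2^7)$ of its conditional mean. With $k$ as in the proof of Lemma A.2, the first coordinate of (2) is then
$$(k-w)(x_{i1}/h_1)\int_{(2-x_{i2})/h_2}^{(3-x_{i2})/h_2}w\ +\ o_p(h_2^7).$$
The integral has order $h_2^7$, and $k\ne w$. So $C_\beta(h)\ge ch_2^{14}/h_1\to\infty$ with probability tending to one, although $\eta\to0$.

## 4. Concluding Remarks

Under Assumptions 2.1 to 2.5, the expansion of the criterion follows in every dimension from one linearization, one bias calculation and one quadratic-form bound. Formula (4) also has a practical consequence. With a Gaussian kernel the leading variance term vanishes. For one regressor with $\int BMf>0$, the selected bandwidth is then $o_p(n^{-1/7})$ and misses the intended rate.

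## References

Erdős, L., Knowles, A. & Yau, H.-T. (2013), 'Averaging fluctuations in resolvents of random band matrices', *Annales Henri Poincaré* 14, 1837–1926.

Fan, J. & Gijbels, I. (1995), 'Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation', *Journal of the Royal Statistical Society B* 57, 371–394.

Fan, J. & Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, Chapman & Hall.

Goldstein, L. & Reinert, G. (1997), 'Stein's method and the zero bias transformation with application to simple random sampling', *Annals of Applied Probability* 7, 935–952.

Hansen, B. E. (2008), 'Uniform convergence rates for kernel estimation with dependent data', *Econometric Theory* 24, 726–748.

Härdle, W. & Marron, J. S. (1985), 'Optimal bandwidth selection in nonparametric regression function estimation', *Annals of Statistics* 13, 1465–1481.

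Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (n.d.), 'Gradient based smoothing parameter selection for nonparametric regression estimation', manuscript. [HLPY]

Henderson, D. J., Li, Q., Parmeter, C. F. & Yao, S. (2015), 'Gradient-based smoothing parameter selection for nonparametric regression estimation', *Journal of Econometrics* 184, 233–241.

Li, K.-C. (1987), 'Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set', *Annals of Statistics* 15, 958–975.

Marron, J. S. & Härdle, W. (1986), 'Random approximations to some measures of accuracy in nonparametric curve estimation', *Journal of Multivariate Analysis* 20, 91–113.

Müller, H.-G., Stadtmüller, U. & Schmitt, T. (1987), 'Bandwidth choice and confidence intervals for derivatives of noisy data', *Biometrika* 74, 743–749.

Rice, J. A. (1986), 'Bandwidth choice for differentiation', *Journal of Multivariate Analysis* 19, 251–264.

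Rosenthal, H. P. (1970), 'On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables', *Israel Journal of Mathematics* 8, 273–303.

Whittle, P. (1960), 'Bounds for the moments of linear and quadratic forms in independent variables', *Theory of Probability and Its Applications* 5, 302–305.

Yao, S. & Liu, G. (2024), 'Optimal smoothing parameter selection in single-index model derivative estimation', *Econometric Reviews*, doi:10.1080/07474938.2024.2344106.

## Appendix A. Proof of Theorems 2.1 and 2.2

The following conventions apply in both appendices.

1. $G_n$ is a nonrandom subset of $H_n$ of polynomial size. Unless stated otherwise, order symbols are uniform over $h\in G_n$ and over $i$ with $x_i\in\mathcal M$. The letters $c,C$ denote positive constants.
2. $\xi\prec a$ means that $\xi=O_p(n^\varepsilon a)$ for every $\varepsilon>0$, a notation adapted from Erdős, Knowles & Yau (2013). By Assumption 2.4, $\|h\|$, $p$ and $1/N$ are $O(n^{-c})$. An extra positive power of any of them therefore turns $\prec$ into $o_p$. Also $p\ge c/n$ and $h_s\ge c/n$.
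3. Since $w(v)\le\int_{|v|}^\infty|w'|\le C|v|^{-5}$, the function $\psi$ is bounded. Moreover $\int(1+\|v\|^4)\|\psi\|<\infty$.
4. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ with compact support in $\mathcal U$ that equals 1 near $\mathcal M$. In case (c), take $\chi\equiv1$ instead. Then $\chi f$ has bounded continuous derivatives of orders 0 to 2 on $\mathbb R^d$. On the support of $\chi$, $g$ agrees with a function having bounded continuous derivatives of orders 0 to 3. Write $\chi_j=\chi(x_j)$ and $M_i=M(x_i)$.
5. The linear noise term is
$$Z_i=\frac1{Nf(x_i)}\sum_{j\ne i}L(v_{ij})\chi_ju_j.$$

**Proof of part (i) of both theorems.** Lemmas A.1 and A.3 below give
$$\hat\beta_i-\tilde\beta_i=b_h(x_i)+D^{-1}Z_i+o_p(\eta^{1/2}),\tag{A.1}$$
$$\frac1n\sum_iM_i\|b_h(x_i)+D^{-1}Z_i\|^2=\mathcal B(h)+\frac V{np}\sum_sh_s^{-2}+o_p(\eta).\tag{A.2}$$
The right side of (A.2) is $O_p(\eta)$. So (1) and the Cauchy–Schwarz inequality give the expansion on $G_n$. Assumption 2.5(i) has not been used.

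Lemma B.3 extends the expansion to $H_n$, because $\eta\ge1/n$ and a relative change of $o(1)$ in each $h_s$ changes $\eta$ and the leading terms by $o(\eta)$. It also shows that, with probability tending to one, $C_\beta$ is well defined and continuous on $H_n$, so that $\hat h$ exists. For $d=1$ we have $b_h=h^2(B_1-B_2)$, which gives Theorem 2.1(i). ∎

**Proof of part (ii) of both theorems.** Put $r=n^{-1/(d+6)}$ and $\rho(\theta)=\|\theta\|^4+(\theta_1\cdots\theta_d)^{-1}\sum_s\theta_s^{-2}$. Part (i) says that
$$r^{-4}C_\beta(r\theta)=Q(\theta)+o_p(\rho(\theta))$$
uniformly for $r\theta\in H_n$. Every fixed $\theta\in(0,\infty)^d$ is eventually in this range.

Under the conditions of Theorem 2.2(ii), homogeneity of $\mathcal B$ gives $Q\ge c\rho$. Hence $Q$ has compact sublevel sets in $(0,\infty)^d$. In the variables $z_s=\theta_s^2$, $\mathcal B$ is a nonnegative quadratic form, and each function $\exp(-\log z_s-\frac12\sum_t\log z_t)$ is strictly convex. So $Q$ has a unique minimizer $c_0$. The inequality $C_\beta(\hat h)\le C_\beta(rc_0)$ gives $Q(\hat h/r)\le Q(c_0)+o_p(1)$, and therefore $\hat h/r\to c_0$ in probability.

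For $d=1$, solving $Q'=0$ gives the stated $c_0$. Theorem 2.1 also allows $V=0$. In that case $Q(\theta)=\mathcal B(1)\theta^4\ge c_\varepsilon\rho(\theta)$ for $\theta\ge\varepsilon/2$. Comparison with $h=r\varepsilon/2$ then gives $P(\hat h\ge r\varepsilon)\to0$ for every $\varepsilon>0$. ∎

**Lemma A.1 (linearization).** *We have $S=S^*+o_p(1)$ and $T=o_p(1)$, and (A.1) holds.*

**Proof.** First insert the factor $\chi_j$ in the sums defining $S$ and $T$. Let $\bar S,\bar T$ be the expectations of these modified sums given $x_i$, and put $U=N^{-1}\sum_{j\ne i}\psi(v_{ij})\chi_ju_j$. Substitute $x_j=x_i+Dv$ in each expectation. Since $\chi f$ and the extension of $g$ are bounded and Lipschitz,
$$\bar S-S^*=O(\|h\|),\qquad \bar T=O(\|h\|).$$
The same substitution verifies the hypotheses of Lemma B.1. They hold with $\tau=1$ for $\psi(v_{ij})\chi_j$ and $\psi(v_{ij})\chi_ju_j$, and with $\tau=\|h\|$ for $\psi(v_{ij})\chi_j[g(x_j)-g(x_i)]$. Thus
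$$S-\bar S\prec N^{-1/2},\qquad U\prec N^{-1/2},\qquad T-\bar T-U\prec\|h\|N^{-1/2}+N^{-1}.$$

In particular $S=S^*+o_p(1)$ and $T=o_p(1)$. The map $\Gamma$ is bounded and Lipschitz near the compact set of possible values of $S^*$. Consequently
$$\begin{aligned}\Gamma(S)T-\Gamma(\bar S)\bar T-\Gamma(S^*)U&=[\Gamma(S)-\Gamma(\bar S)]\bar T+[\Gamma(S)-\Gamma(S^*)]U+\Gamma(S)(T-\bar T-U)\\&\prec\|h\|N^{-1/2}+N^{-1},\end{aligned}$$
so the left side is $o_p(N^{-1/2})$.

By Lemma B.2, removing the factors $\chi_j$ changes $S$ and $T$, and hence $\Gamma(S)T$, by $o_p(N^{-1/2}+\|h\|^2\min_sh_s)$. After multiplication by $D^{-1}$, both errors are $o_p(\eta^{1/2})$. Finally, $\Gamma(S^*)U=Z_i$ by (3), and the next lemma evaluates $\Gamma(\bar S)\bar T$. ∎

**Lemma A.2 (bias).** $D^{-1}\Gamma(\bar S)\bar T=b_h(x_i)+o(\|h\|^2)$.

**Proof.** Translate so that $x_i=0$ and $g(0)=0$. Write $f$ for $\chi f$, write $g$ for its smooth extension, and call their argument $z$.

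The function $k(v)=\mu_2^{-1}\int_v^\infty tw(t)\,dt$ is an even probability density. It has $k'=-vw/\mu_2$ and second moment $\mu_4/(3\mu_2)=\mu_2+2\gamma$. Put $A\phi=\int W(v)\phi(Dv)\,dv$, and define $A_s$ in the same way with $k(v_s)$ replacing $w(v_s)$. Write $\phi_s=\partial_s\phi$. If $\phi$ is $C^1$ and $\phi,\nabla\phi$ grow at most linearly, integration by parts gives
$$\int v_sW(v)\phi(Dv)\,dv=\mu_2h_sA_s\phi_s,\qquad \int\partial_sW(v)\phi(Dv)\,dv=-h_sA\phi_s.\tag{A.3}$$

For $\phi\in\{g,z_1,\dots,z_d\}$, put $\bar\phi=A(f\phi)/Af$. Define vectors $\Lambda\phi$ and $\tilde\Lambda\phi$ and a matrix $J$ by
$$\Lambda_s\phi=\frac{A_s\partial_s[f(\phi-\bar\phi)]}{Af},\qquad \tilde\Lambda_s\phi=\frac{A\,\partial_s[f(\phi-\bar\phi)]}{Af},\qquad J_{st}=\Lambda_sz_t.$$
By (A.3), the three expressions in parentheses in (2), evaluated at $(\bar S,\bar T)$, equal $\mu_2\bar S_0DJD^{-1}$, $\mu_2\bar S_0D\Lambda g$ and $-\bar S_0D\tilde\Lambda g$. Hence
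$$D^{-1}\Gamma(\bar S)\bar T=J^{-1}\Lambda g-\tilde\Lambda g=J^{-1}\big[(\Lambda-\tilde\Lambda)g-(J-I)\tilde\Lambda g\big].\tag{A.4}$$

Continuity gives $\tilde\Lambda g=\nabla g(0)+o(1)$. The first identity in (A.3), applied to $f_s$ and to $f$, gives
$$\tilde\Lambda_sz_t-\delta_{st}=\mu_2h_t^2\Big[\frac{A_tf_{st}}{Af}-\frac{(A_tf_t)(Af_s)}{(Af)^2}\Big]=\mu_2h_t^2\ell_{st}(0)+o(\|h\|^2).\tag{A.5}$$

It remains to evaluate $\Lambda-\tilde\Lambda$. The operator $A_s-A$ annihilates every monomial of degree at most two except $z_s^2$, which it sends to $2\gamma h_s^2$. In particular, $\bar\phi\,(A_s-A)f_s=O(\|h\|)\,o(\|h\|)$.

Next write
$$\partial_s(f\phi)=f\phi_s+f_s(0)\phi+[f_s-f_s(0)]\phi.$$
The first two terms are $C^2$, and the last is a product of two $C^1$ functions that vanish at 0. So $\partial_s(f\phi)$ is a quadratic polynomial plus a remainder that is $O(\|z\|^2)$ everywhere and $o(\|z\|^2)$ at 0. These bounds are uniform over the original point $x_i\in\mathcal M$. The coefficient of $z_s^2$ is $\frac12(f\phi_{sss}+3f_s\phi_{ss}+3f_{ss}\phi_s)(0)$. Dominated convergence now yields
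$$(\Lambda_s-\tilde\Lambda_s)\phi=\gamma h_s^2\big(\phi_{sss}+3\ell_s\phi_{ss}+3\phi_sf_{ss}/f\big)(0)+o(\|h\|^2).\tag{A.6}$$

By (A.5) and (A.6),
$$(J-I)_{st}=\mu_2h_t^2\ell_{st}+3\gamma h_s^2\delta_{st}f_{ss}/f+o(\|h\|^2).$$
Substitute this and (A.6) into (A.4). The terms $3\gamma h_s^2g_sf_{ss}/f$ cancel, leaving (5). ∎

**Lemma A.3 (quadratic form).** *Equation (A.2) holds.*

**Proof.** Fix $s$. The contribution of coordinate $s$ to the left side of (A.2) is $\|a+Ku\|^2/(nh_s^2)$, where
$$a_i=M_i^{1/2}h_sb_{s,h}(x_i),\qquad K_{ij}=\frac{M_i^{1/2}L_s(v_{ij})\chi_j}{Nf(x_i)}\quad(j\ne i),\qquad K_{ii}=0.$$
Rows with $x_i\notin\mathcal M$ are zero.

We have $|K_{ij}|\le CN^{-1}\chi_i\chi_j|L_s(v_{ij})|$. This bound is symmetric in $i$ and $j$. Its row sums are $O_p(1)$ uniformly over all $i$, by Lemma B.1 and the boundedness of $\chi f$. The operator norm of a symmetric nonnegative matrix is at most its largest row sum. Hence the operator and Frobenius norms of $K$ satisfy
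$$\|K\|=O_p(1),\qquad \|K\|_F^2\le\frac CN\sum_{i,j}|K_{ij}|=O_p(1/p).$$

Given the regressors, the errors $u_j$ with $\chi_j\ne0$ are independent and centered, with bounded moments of every order. Apply Theorem B.1(ii) with $m$ arbitrarily large, then Markov's inequality and a union bound over $G_n$. This gives
$$\|a+Ku\|^2-\|a\|^2-\sum_{i,j}K_{ij}^2\sigma^2(x_j)\ \prec\ \|K^\top a\|+\|K^\top K\|_F\ \prec\ \|a\|+p^{-1/2}.$$
Since $\|a\|+p^{-1/2}\le2p^{1/2}(\|a\|^2+p^{-1})$, the left side is $o_p(\|a\|^2+p^{-1})=o_p(nh_s^2\eta)$.

The quantity $\|a\|^2/(nh_s^2)$ is a quadratic form in $(h_1^2,\dots,h_d^2)$ whose coefficients are sample means not involving $h$. By the law of large numbers it equals $\int b_{s,h}^2Mf+o_p(\|h\|^4)$.

Finally, apply Lemma B.1 to $L_s(v_{ij})^2\chi_j^2\sigma^2(x_j)$. Continuity of $\sigma^2f$, the law of large numbers and (4) give
$$p\sum_{i,j}K_{ij}^2\sigma^2(x_j)=\Big(\int L_s^2\Big)\frac1{n-1}\sum_i\frac{M_i\sigma^2(x_i)}{f(x_i)}+o_p(1)=V+o_p(1).$$
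Summing the contributions over $s$ proves (A.2). ∎

## Appendix B. Auxiliary Lemmas

We first state the two published inequalities used in the proof.

**Theorem B.1 (Rosenthal 1970; Whittle 1960).** *Let $\xi=(\xi_1,\dots,\xi_n)$ have independent centered coordinates, and let $m\ge2$.*

*(i) $E|\sum_j\xi_j|^m\le C_m\big[(\sum_jE\xi_j^2)^{m/2}+\sum_jE|\xi_j|^m\big]$.*

*(ii) If $\max_jE|\xi_j|^{2m}\le\kappa$, then every nonrandom vector $a$ and matrix $R$ satisfy*
$$E|a^\top\xi|^m\le C_{m,\kappa}\|a\|^m,\qquad E|\xi^\top R\xi-E\xi^\top R\xi|^m\le C_{m,\kappa}\|R\|_F^m.$$

**Lemma B.1 (kernel averages).** *Let $\xi_{ij}=\xi_h(x_i,x_j,y_j)$, and let $E_i$ denote expectation given $x_i$. Suppose that, for $x_i\in\mathcal M$ and a nonrandom $\tau=\tau(h)$,*
$$E_i\xi_{ij}^2\le Cp\tau^2,\qquad E_i|\xi_{ij}|^m\le C_mp\quad\text{for all }m\ge2.$$
*Then*
$$N^{-1}\sum_{j\ne i}\xi_{ij}-p^{-1}E_i\xi_{ij}\prec\tau N^{-1/2}+N^{-1}.$$
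*The same holds with $\mathbb R^d$ in place of $\mathcal M$.*

**Proof.** By Theorem B.1(i), the conditional $m$th absolute moment of the left side is at most
$$C_m\big[(\tau N^{-1/2})^m+N^{1-m}\big]\le C_m\,n\,(\tau N^{-1/2}+N^{-1})^m.$$
The probability of exceeding $n^\varepsilon(\tau N^{-1/2}+N^{-1})$ is thus at most $C_mn^{1-m\varepsilon}$. Sum over the polynomially many pairs $(i,h)$ and take $m$ large. ∎

**Lemma B.2 (distant observations).**
$$F_i:=N^{-1}\sum_{j\ne i}\|\psi(v_{ij})\|(1+|y_j|)(1-\chi_j)=o_p\big(N^{-1/2}+\|h\|^2\min_sh_s\big).$$

**Proof.** In case (c), $F_i=0$. In the other cases, every nonzero term has $\|v_{ij}\|\ge c/\|h\|$.

In case (a), $\psi$ decays faster than every power, and $n^{-1}\sum_j|y_j|=O_p(1)$. So $F_i=O_p(\|h\|^m/p)$ for every $m$, which suffices.

In case (b), for each $m\ge1$ the conditional $m$th moment of a summand is at most
$$C_mp\int_{\|v\|\ge c/\|h\|}\|\psi\|=o(p\|h\|^4).$$
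Lemma B.1 with $\tau=\|h\|^2$ gives $F_i=o(\|h\|^4)+o_p(N^{-1/2})$. This suffices because $\|h\|^2\le\min_sh_s$. ∎

**Lemma B.3 (from a grid to $H_n$).** *Under Assumption 2.5(i), one can choose $G_n$ and assign to each $h\in H_n$ a point $h'\in G_n$ so that, uniformly on $H_n$, $h_s/h_s'\to1$ and $C_\beta(h)-C_\beta(h')=o_p(1/n)$. Moreover, $S=S^*+o_p(1)$ and $T=o_p(1)$ uniformly on $H_n$.*

**Proof.** Each coordinate of $\psi$ is a product of bounded factors $\phi\in\{w,vw,v^2w,w'\}$. For $|t-1|\le1/2$, these satisfy
$$|\phi(tv)-\phi(v)|\le C(1+|v|)^3|t-1|^\alpha,\qquad |\phi(v)|\le C(1+|v|)^{-c}.$$
Only the decay of $w'$ needs comment. By Hölder continuity, $|w'|\ge|w'(v)|/2$ on an interval of length $c|w'(v)|^{1/\alpha}$ beginning at $|v|$. Assumption 2.3 then gives $|w'(v)|^{1+1/\alpha}|v|^5\le C$.

Use the first bound when $1+|v|\le|t-1|^{-\alpha/4}$, and the second otherwise. This gives $\sup_v|\phi(tv)-\phi(v)|\le C|t-1|^c$.

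For any fixed $q$, polynomially many points $h'$ suffice to ensure $\max_s|h_s/h_s'-1|\le n^{-q}$. Since $p\ge c/n$ and $n^{-1}\sum_j|y_j|=O_p(1)$, the values of $(S,T)$ at $h$ and $h'$ then differ by $O_p(n^{1-cq})$. By Lemma A.1, the value at $h'$ is $(S^*,0)+o_p(1)$, and $\Gamma(S)T$ is bounded and Lipschitz near such points. For large $q$, equations (1) and (2) and the bound $h_s\ge c/n$ therefore give
$$C_\beta(h)-C_\beta(h')=O_p(n^{3-cq})=o_p(1/n).\qquad∎$$
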